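# By All Means: A Short Proof of the Generalized Condorcet Jury Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karge and Rudolph extended the *Condorcet Jury Theorem* (CJT) to approval voting among agents of unequal competence. They assume that, given the true alternative, the approvals of each single alternative are independent across agents, and that the true alternative leads every other by a margin $\Delta p>0$ in average approval probability. Under exactly these assumptions, we show that $n$ agents choosing among $m\ge 2$ alternatives fail to identify the truth with probability at most $\frac m2(1-\Delta p^2)^{n/2}$. The proof takes the expectation of one explicit random variable and uses the inequality of arithmetic and geometric means. It needs no variances, separating thresholds, union bounds, or quoted tail estimates. The bound implies the generalized CJT and both of its authors' final estimates for the required number of agents, which previously took three separate arguments. The base of the exponential is optimal.

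## 1 Introduction

When information from fallible sources is fused by voting, one would like the outcome to agree with the actual state of the world. Jury theorems give conditions under which this becomes almost certain for large groups. We are concerned with how little is needed to prove one of the most general such theorems for approval voting.

**Condorcet's Theorem and Its Extensions.** The classical result treats independent, equally competent agents who pick one of two alternatives and do better than chance (Marquis de Condorcet 1785). Its asymptotic part was extended to unequal competence by Owen, Grofman, and Feld (1989), to more alternatives by List and Goodin (2001), and to approval ballots by Everaere, Konieczny, and Marquis (2010). The following result combines the three extensions; Section 4 defines its terms.

**Theorem 1** (Karge and Rudolph 2022, Theorem 5)**.** *Fix $m\ge2$ and $\Delta p>0$. Under agent approval independence and $\Delta p$-group reliability, the worst-case probability that approval voting identifies the true one of $m$ alternatives tends to $1$ as the number of agents grows.*

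The original proof centers the scores, bounds their variances, and places two thresholds between the truth and a competitor. It then applies Chebyshev's inequality twice and takes two union bounds.

**Counting the Agents.** The same work makes the theorem quantitative.

**Theorem 2** (Karge and Rudolph 2022, Theorem 6)**.** *Under the assumptions of Theorem 1, let $0\le P_{\min}<1$ and $Q=2\frac{m-1}{1-P_{\min}}$. Then $n$ agents succeed with probability at least $P_{\min}$ if*

$$n\ \ge\ \min\Big(\tfrac{2}{\Delta p^2}\ln Q,\ 1+\big(\tfrac1{\Delta p^2}-1\big)Q\Big).$$

For this, the threshold argument is run twice more. One run uses Hoeffding's inequality. The other uses the inequalities of Jensen and Cantelli, followed by a minimization that involves factoring a quintic polynomial.

**Other Arguments.** Shteingart et al. (2020) give a compact Chebyshev proof for two alternatives and equal competence. Pivato (2017) uses second moments to handle correlated but individually reliable voters. When entire ballots are independent, a familiar shortcut applies Hoeffding's inequality to each score difference and then takes a union bound (e.g., Aksu 2026, Lemma 4.2). Theorem 1 does not grant that independence, as Section 2 shows. Finally, Karge et al. (2024) study a model with an opinion leader. Their failure bound, as restated by Karge (2026), becomes $(m-1)e^{-n\Delta p^2/2}$ when the leader has no influence.

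**Multiplying Instead of Adding.** The ingredients of our proof are classical. Replacing a sum by a product is the exponential moment method (Chernoff 1952), and multiplicative penalties for mistakes are familiar from Littlestone and Warmuth (1994). Merging unequal expectations through arithmetic and geometric means is a step in the proof of Theorem 1 of Hoeffding (1963), which already gives our bound for majority voting on two alternatives. Hoeffding and Janson (2004) treat dependent sums by splitting them into independent families. Averaging nonnegative variables of mean one, whatever their dependence, is how Vovk and Wang (2021) merge e-values.

**Our Contribution.** We combine these ideas into one direct argument. Under the assumptions of Theorem 1, it bounds the failure probability by $\frac m2(1-\Delta p^2)^{n/2}$ (Sections 4 and 5). The key observation is that a failed vote requires at least $n$ mistakes among the $2n$ verdicts on two alternatives. One never needs to know which of the two scores went astray. In addition:

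- We recover Theorem 2 from the bound in a few lines (Section 6).
- We show that the base $\sqrt{1-\Delta p^2}$ cannot be lowered, and compare our proof with the second-moment method (Section 7).

## 2 Motivational Scenario

A small example shows what kind of dependence a proof of Theorem 1 has to tolerate. Two stations must tell an earthquake from a landslide. They share two probes, each of which independently reports the true event with probability $\frac{1+\Delta p}{2}<1$ and the other event otherwise. Station 1 approves "earthquake" if probe 1 reports it, and "landslide" if probe 2 reports it. Station 2 uses the probes the other way round.

Given the true event, the stations' verdicts on either alternative come from different probes and are independent. The truth leads by $\Delta p$ in approval probability, so the assumptions of Theorem 1 hold.

Now let $B_j\in\{0,1\}$ indicate that probe $j$ is correct. Each station contributes the *same* nonconstant amount $B_1+B_2-1$ to the score difference between the truth and its competitor. Hence the agents' contributions to that difference need not be independent. Our proof uses independence only within a single alternative.

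## 3 Preliminaries

**Probability Theory.** All random variables take finitely many values. We use that the expected value $\mathbb E$ is linear and monotone, and that it is multiplicative on independent variables.

**Means.** The *AM–GM inequality* says that positive reals $x_1,\dots,x_k$ with arithmetic mean $a$ satisfy $x_1\cdots x_k\le a^k$. To see this, multiply the $k$ inequalities $x_i/a\le e^{x_i/a-1}$. For $k=2$, it reads $x_1+x_2\ge2\sqrt{x_1x_2}$.

**Voting.** Let $\mathcal W$ be a set of $m\ge2$ alternatives. Each of $n\ge1$ agents approves an arbitrary subset of $\mathcal W$. The *verdict* $X_i^\omega$ is $1$ if agent $i$ approves $\omega$, and $0$ otherwise. The *score* of $\omega$ is $X^\omega=\sum_{i=1}^nX_i^\omega$. An alternative *wins* if its score strictly exceeds all other scores.

## 4 The Truth Tracking Setting

**Formal Probabilistic Model.** We adopt the model of Karge and Rudolph (2022). A joint distribution governs the verdicts and determines exactly one true alternative. For a given $\omega_*\in\mathcal W$, the symbols $\mathbb P$ and $\mathbb E$ refer to this distribution *conditioned on $\omega_*$ being true*. We put

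$$p_i^\omega=\mathbb P(X_i^\omega=1)\qquad\text{and}\qquad \bar p^{\,\omega}=\tfrac1n\textstyle\sum_{i=1}^np_i^\omega .$$

**Definition 1.** *A distribution satisfies* agent approval independence *if, for every choice of $\omega_*$ and every $\omega\in\mathcal W$, the verdicts $X_1^\omega,\dots,X_n^\omega$ are mutually independent under $\mathbb P$.*

**Definition 2.** *For $0<\Delta p\le1$, a distribution satisfies* $\Delta p$-group reliability *if $\bar p^{\,\omega_*}-\bar p^{\,\omega_\dagger}\ge\Delta p$ for every choice of $\omega_*$ and every $\omega_\dagger\ne\omega_*$.*

A distribution with both properties is called *I&R*.

**Definition 3.** *Given $\Delta p$, the* worst-case success probability *$P^{\rm wcs}_{m,n}$ is the infimum of $\mathbb P(\omega_*\text{ wins})$ over all I&R distributions with $m$ alternatives and $n$ agents, and over all choices of $\omega_*$.*

A lower bound on this quantity also holds for any subfamily of I&R distributions.

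**Formulating the Result.** We prove Theorem 1 in the following form.

**Theorem 3.** *For all $m\ge2$, $n\ge1$, and $0<\Delta p\le1$, the I&R setting satisfies*

$$P^{\rm wcs}_{m,n}\ \ge\ 1-\tfrac m2\,(1-\Delta p^2)^{n/2}.$$

*In particular, $P^{\rm wcs}_{m,n}\to1$ as $n\to\infty$ for fixed $m$ and $\Delta p$.*

## 5 Proof of the Main Result

Fix an I&R distribution and $\omega_*$, and write $\delta=\Delta p$. If $\delta=1$, then almost surely every agent approves exactly $\omega_*$, and we are done. So let $\delta<1$.

Call a verdict a *mistake* if it rejects $\omega_*$ or approves another alternative. Give each verdict the *penalty* $Y_i^\omega=1+\delta$ if it is a mistake, and $Y_i^\omega=1-\delta$ otherwise. Define

$$Y^\omega=\prod_{i=1}^nY_i^\omega\qquad\text{and}\qquad Z=\sum_{\omega\in\mathcal W}\frac{Y^\omega}{\mathbb E(Y^\omega)}.$$

All summands of $Z$ are positive, and $\mathbb E(Z)=m$. We show that $Z$ is large whenever $\omega_*$ does not win.

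In such an outcome, some competitor $\omega_\dagger$ has $X^{\omega_\dagger}\ge X^{\omega_*}$. The $2n$ verdicts on $\omega_*$ and $\omega_\dagger$ then contain $(n-X^{\omega_*})+X^{\omega_\dagger}\ge n$ mistakes, so

$$Y^{\omega_*}\,Y^{\omega_\dagger}\ \ge\ (1+\delta)^n(1-\delta)^n=(1-\delta^2)^n. \tag{1}$$

The expected penalties of these verdicts are $1+\delta-2\delta p_i^{\omega_*}$ and $1-\delta+2\delta p_i^{\omega_\dagger}$. These $2n$ numbers have arithmetic mean $1-\delta(\bar p^{\,\omega_*}-\bar p^{\,\omega_\dagger})$, which is at most $1-\delta^2$ by group reliability. Independence within each alternative and AM–GM give

$$\mathbb E(Y^{\omega_*})\,\mathbb E(Y^{\omega_\dagger})=\prod_{i=1}^n\mathbb E(Y_i^{\omega_*})\,\mathbb E(Y_i^{\omega_\dagger})\ \le\ (1-\delta^2)^{2n}. \tag{2}$$

By (1) and (2), two summands of $Z$ have product at least $(1-\delta^2)^{-n}$. By AM–GM, it follows that $Z\ge2(1-\delta^2)^{-n/2}$ in every outcome where $\omega_*$ does not win. Therefore

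$$m=\mathbb E(Z)\ \ge\ 2(1-\delta^2)^{-n/2}\;\mathbb P(\omega_*\text{ does not win}).$$

Since the distribution and $\omega_*$ were arbitrary, this proves Theorem 3 and hence Theorem 1. $\square$

## 6 Estimates for the Number of Agents

Solving the bound of Theorem 3 for $n$ gives a single formula.

**Corollary 1.** *In the I&R setting with $0<\Delta p<1$ and $0\le P_{\min}<1$, we have $P^{\rm wcs}_{m,n}\ge P_{\min}$ whenever*

$$n\ \ge\ \frac{2}{-\ln(1-\Delta p^2)}\,\ln\frac{m}{2(1-P_{\min})}.$$

*For $\Delta p=1$, one agent suffices.*

For instance, with $\Delta p=0.5$, $m=101$, and $P_{\min}=0.99$, the corollary asks for 60 agents, whereas Theorem 2 asks for 80.

**Proof of Theorem 2.** The case $\delta=\Delta p=1$ is immediate. Otherwise, let $r=(1-\delta^2)^{-n/2}$. Since $\frac m2\le m-1$, the failure probability is at most $(m-1)/r$. It thus suffices to show $r\ge Q/2$.

- If $n\ge\frac2{\delta^2}\ln Q$, then $1-\delta^2\le e^{-\delta^2}$ gives $r\ge e^{n\delta^2/2}\ge Q$.
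- If $n\ge1+(\frac1{\delta^2}-1)Q$, put $t=\frac{\delta^2}{1-\delta^2}$. Then $nt\ge Q$, and $n\ge2$ because $n$ is an integer greater than $1$. Bernoulli's inequality, $(1+t)^s\ge1+st$ for $s\ge1$ and $t\ge0$, gives $r=(1+t)^{n/2}\ge1+\frac{nt}2\ge\frac Q2$. $\square$

The inequality $r\ge e^{n\delta^2/2}$ also shows that our failure bound never exceeds the bound $(m-1)e^{-n\Delta p^2/2}$ mentioned in the introduction.

## 7 Optimality of the Rate and Comparison

**Optimality.** The brevity of the proof costs nothing in the exponential rate.

**Theorem 4.** *For $m\ge2$, $0<\Delta p<1$, and even $n$, the I&R setting satisfies*

$$1-P^{\rm wcs}_{m,n}\ \ge\ \tfrac1{n+1}\,(1-\Delta p^2)^{n/2}.$$

*Proof.* For each $\omega_*$, fix a competitor $\omega_\dagger$. Given $\omega_*$, let each agent independently approve only $\omega_*$ with probability $\frac{1+\Delta p}2$, and only $\omega_\dagger$ otherwise. This distribution is I&R. The two alternatives tie with probability $\binom n{n/2}2^{-n}(1-\Delta p^2)^{n/2}$. Finally, $\binom n{n/2}\ge\frac{2^n}{n+1}$, since it is the largest of $n+1$ binomial coefficients that sum to $2^n$. $\square$

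In words, for fixed $m$ and $\Delta p$, no failure bound of the form $C\rho^n$ with $0<\rho<\sqrt{1-\Delta p^2}$ can hold for all $n$.

**Comparison with Second Moments.** The device of taking a single expectation also shortens the original variance argument. Let

$$Z'=\sum_{\omega\in\mathcal W}(X^\omega-n\bar p^{\,\omega})^2$$

be the squared distance of the score vector from its mean, in the spirit of Pivato (2017). Each verdict has variance at most $\frac14$, so independence within each alternative gives $\mathbb E(Z')\le mn/4$. In a failed vote, two of the deviations $X^\omega-n\bar p^{\,\omega}$ differ by at least $n\Delta p$, so $Z'\ge n^2\Delta p^2/2$. The failure probability is therefore at most $m/(2n\Delta p^2)$.

For the limit statement alone, this variant is as brief as Section 5. However, its bound decays only like $1/n$, so Theorem 2 would still need a separate concentration argument. The penalty proof yields the limit, both estimates, and the optimal exponential rate at once.

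## 8 Conclusion and Future Work

We derived the generalized CJT, under its original independence and reliability assumptions, from a count of mistakes and the AM–GM inequality. This one argument replaces the three tail analyses and the minimization behind Theorems 1 and 2, and it gives a stronger bound.

For even $n$, Theorems 3 and 4 determine the worst-case failure probability up to a factor of $m(n+1)/2$. It would be interesting to close this gap. Another question is whether suitably chosen penalties give equally short proofs when verdicts on the same alternative are correlated.

## References

Aksu, H. 2026. Odds law: The decomposition algebra on how intelligence organizes itself to solve difficult problems reliably. arXiv:2606.15712.

Chernoff, H. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23(4):493–507.

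Marquis de Condorcet. 1785. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. Imprimerie Royale, Paris.

Everaere, P.; Konieczny, S.; and Marquis, P. 2010. The epistemic view of belief merging: Can we track the truth? In *Proceedings of ECAI 2010*, 621–626.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Janson, S. 2004. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24(3):234–248.

Karge, J. 2026. Bridging dependence: From opinion leader influence to standard correlation measures. arXiv:2609.00010.

Karge, J., and Rudolph, S. 2022. The more the worst-case-merrier: A generalized Condorcet jury theorem for belief fusion. In *Proceedings of KR 2022*.

Karge, J.; Burkhardt, J.-M.; Rudolph, S.; and Rusovac, D. 2024. To lead or to be led: A generalized Condorcet jury theorem under dependence. In *Proceedings of AAMAS 2024*.

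List, C., and Goodin, R. E. 2001. Epistemic democracy: Generalizing the Condorcet jury theorem. *Journal of Political Philosophy* 9(3):277–306.

Littlestone, N., and Warmuth, M. K. 1994. The weighted majority algorithm. *Information and Computation* 108(2):212–261.

Owen, G.; Grofman, B.; and Feld, S. L. 1989. Proving a distribution-free generalization of the Condorcet jury theorem. *Mathematical Social Sciences* 17(1):1–16.

Pivato, M. 2017. Epistemic democracy with correlated voters. *Journal of Mathematical Economics* 72:51–69.

Shteingart, H.; Marom, E.; Itkin, I.; Shabat, G.; Kolomenkin, M.; Salhov, M.; and Katzir, L. 2020. Majority voting and the Condorcet's jury theorem. arXiv:2002.03153.

Vovk, V., and Wang, R. 2021. E-values: Calibration, combination, and applications. *Annals of Statistics* 49(3):1736–1754.
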